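# Shuffle-Exchange Waits the Least: The Exact Idle Time of Mixing in Decentralized Training with Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle-Exchange SGD (SESGD) averages models within groups of $m$ workers and redraws the groups in every iteration. Redrawing spreads gradients through the cluster, but it also spreads every straggler's delay. We ask whether some other schedule mixes as fast and waits less. For i.i.d. computation times and fixed $m$, the answer is no: for every distribution with a finite mean, the idle time of SESGD is within a factor $1+o(1)$ of the minimum over synchronous schedules with its consensus rate. For regular light-tailed distributions, SESGD is optimal even in the finite-size term of order $\log^{-2}(n/m)$. This includes Gaussian jitter with groups of size $\sqrt n$. With the same contraction factor, the best fixed undirected topology waits as long as shuffled groups of size between $4m-3$ and $4m$.

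## 1 Introduction

Synchronous training stalls whenever a worker needs data that has not arrived. Yang et al. [1] study one such stall, the $2(n-1)$ handshakes of a Ring-AllReduce on $n$ workers (Ring-SGD). Their method, SESGD, runs the ring inside $k$ groups of size $m=n/k$, and a shared seed selects new groups after each iteration. They treat the regrouping as free.

Regrouping is no longer free when computation times fluctuate. With fixed groups, a slow worker delays only its $m-1$ partners. After a shuffle, those partners delay $m$ further groups, and so on.

Earlier work treats the two effects of a topology mostly separately. On the optimization side, convergence bounds depend on the schedule through its expected contraction of disagreement [2], which is about $1/m$ for random groups [3]. On the timing side, there are upper bounds in terms of the degree [4, 5], analyses of particular graphs [6], and evidence that sparse topologies mitigate stragglers [7].

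These results do not give the least waiting that is compatible with a given consensus rate. In this paper we determine it and show that shuffling attains it. Let $X$ be the computation time and $\Lambda(\theta)=\log\mathbb E e^{\theta X}$. The governing quantity is the speed of a branching random walk [8]:

$$\gamma(h)=\inf_{\theta>0}\frac{h+\Lambda(\theta)}{\theta}\in(0,\infty].\tag{1}$$

Our contributions are the following.

1. **Optimality for every distribution.** SESGD and its local-step variant asymptotically minimize the idle time at their consensus rate, with ratio $1$. The optimal iteration time tends to $\gamma(h)$. The optimality also holds for heavy tails, where $\gamma(h)=\infty$.
2. **Optimality at second order.** For regular light tails we find the leading finite-size term, and prove that no schedule with contraction factor $1/m$ improves it.
3. **The price of not shuffling.** Fixed undirected topologies lose a factor of four in group size, and this factor is sharp.

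## 2 Background And Motivation

### 2.1 Averaging Schedules

A *schedule* is a sequence $W_1,W_2,\dots$ of independent, possibly deterministic, doubly stochastic $n\times n$ matrices. The workers average their models with $W_t$ after iteration $t$. We use two measures of mixing.

- A schedule has *exponent $h$ with constant $A\ge1$* if, for all $i,s,t$,
$$\mathbb E\,\|W_{s+t-1}\cdots W_s e_i-\mathbf 1/n\|^2\le Ae^{-ht}.$$
- A schedule *contracts by $1/m$* if $\mathbb E\|W_tx\|^2\le\|x\|^2/m$ for all $t$ and all $x\perp\mathbf 1$. This implies exponent $\log m$ with $A=1$.

In SESGD, $W_t$ averages over a uniformly random partition into groups of size $m$. It is an orthogonal projection, and $\mathbb EW_t$ acts on $\mathbf 1^\perp$ as the scalar $(k-1)/(n-1)\le 1/m$. Hence SESGD contracts by $1/m$.

Local-SESGD shuffles and averages every $\tau$ iterations and otherwise uses $W_t=I$. It has exponent $(\log m)/\tau$ with $A=m$. The case $\tau=1$ is SESGD.

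### 2.2 Idle Time

Worker $i$ computes for time $X_{i,t}$ in iteration $t$. These times are i.i.d. copies of a nonconstant $X\ge0$ with mean $\mu<\infty$, independent of the schedule. We leave out communication time, which in the cost model of [1] adds a constant per averaging step to SESGD.

The workers who wait for $j$ after iteration $t$ form the set $\Gamma_t(j)=\{j\}\cup\{i:(W_t)_{ij}>0\}$. The finishing times are $F_i(1)=X_{i,1}$ and

$$F_i(t+1)=X_{i,t+1}+\max\{F_j(t): i\in\Gamma_t(j)\}.$$

The *iteration time* is $v=\liminf_{T\to\infty} \mathbb E\max_iF_i(T)/T$, and the *idle time* is $v-\mu$.

Call a pair $(i,t)$ a *site*. A *path* is a sequence of sites $(i_u,u)$ on consecutive iterations with $i_{u+1}\in\Gamma_u(i_u)$. Its weight is the sum of its computation times. Then $\max_iF_i(T)$ is the weight of the heaviest path on $[1,T]$.

### 2.3 Overhead of Shuffling

Ring-SGD has $v=\mathbb E\max_{i\le n}X_{i,1}$. Groups that are never shuffled have $v=\mathbb E\max_{i\le m}X_{i,1}$, but they never reach consensus.

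Counting paths bounds $v$ from above, as in [4]. Lower bounds are harder. A consensus rate says nothing about degrees or cycles, and paths may overlap heavily. The competing schedule may also be dense, directed, or communicate only in bursts. Our lower bounds cover all of these cases.

## 3 Optimality of Shuffle-Exchange

We state the results here and prove them in the appendix.

### 3.1 Guarantee for Every Distribution

**Lemma 1.** *Fix $h>0$ and $A\ge 1$. Any schedules with exponent $h$ and constant $A$ satisfy $\liminf_{n\to\infty}v\ge\gamma(h)$.*

**Theorem 1.** *Fix the law of $X$, integers $m\ge2$ and $\tau\ge1$, and $A\ge1$. Put $h=(\log m)/\tau$ and let $n\to\infty$ through multiples of $m$. Let $v_{\rm SE}$ be the iteration time of Local-SESGD, and let $v$ be that of any schedules with exponent $h$ and constant $A$. Then $v_{\rm SE}\to\gamma(h)$ and*

$$\liminf_{n\to\infty}\frac{v-\mu}{v_{\rm SE}-\mu}\ge1.$$

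The values $(\log m)/\tau$ are dense in $(0,\infty)$, so $\gamma$ is the exact trade-off curve between mixing and waiting. One schedule attains it for all distributions at once.

Lemma 1 uses the collision method from oriented percolation [9]. When $\gamma(h)=\infty$ we use a different argument. The competitor replays the heaviest path of SESGD on a slightly stretched time axis.

### 3.2 Finite-Size Guarantee

Now let $k=n/m\to\infty$, and allow $m\ge2$ to grow with $k$. We assume the following.

1. *(Tilt)* Some $\theta>0$ in the interior of $\{\Lambda<\infty\}$ solves $\theta\Lambda'(\theta)-\Lambda(\theta)=\log m$. Then $\gamma:=\gamma(\log m)=\Lambda'(\theta)$.
2. *(Regularity)* Put $Y=\theta(X-\gamma)$, $\tilde{\mathbb E}g(Y)=m\,\mathbb E[e^Yg(Y)]$ and $\varsigma^2=\theta^2\Lambda''(\theta)$. Then $\varsigma=o(\log k)$, $\tilde{\mathbb E}|Y|^3=O(\varsigma^3)$ and $\max(\theta\gamma,1/\varsigma)\le k^{o(1)}$.

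Here $\tilde{\mathbb E}$ is a probability law under which $Y$ has mean $0$ and variance $\varsigma^2$. For fixed $m$, the first assumption implies the second.

**Theorem 2.** *Under these assumptions, all schedules that contract by $1/m$ satisfy*

$$v\ \ge\ \gamma(\log m)-(1+o(1))\,\frac{\pi^2\theta\Lambda''(\theta)}{2\log^2k},$$

*and SESGD satisfies this with equality.*

The form of the correction, and the cosine profile in our proof, come from Brunet and Derrida [10]. Bérard and Gouéré [11] proved the correction for binary branching with selection. For $m=2$, the upper bound for SESGD follows from their theorem by domination. Related results for the complete graph appear in [12].

The new assertion is that this expression bounds every schedule from below, given only a mean-square contraction. We prove it by propagating the harmonic mean of the number of late workers.

### 3.3 Fixed Topologies

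**Theorem 3.** *Fix $m\ge2$. Any schedules $W_t\equiv W$ with $W$ symmetric that contract by $1/m$ satisfy $\liminf_{n\to\infty} v\ge\gamma(\log(4m-3))$. For every large even $n$, some such schedule has $v\le\gamma(\log 4m)$.*

If $X$ is unbounded and has an exponential moment, $\gamma$ is strictly increasing. In that case no fixed undirected topology matches shuffling. The proof uses Chebyshev polynomials, as in spectral bounds on the diameter [13].

## 4 Examples

**Exponential times.** For $X\sim\mathrm{Exp}(1)$, the value $\gamma(h)>1$ solves $\gamma-1-\log\gamma=h$. The table gives the limiting idle times. For comparison, Ring-SGD idles for about $\log n$.

| $m$ | Unshuffled groups (no consensus) | SESGD (optimal) | Best fixed undirected topology |
|---|---|---|---|
| 2 | 0.50 | 1.68 | 2.99 to 3.61 |
| 4 | 1.08 | 2.69 | 4.22 to 4.47 |
| 16 | 2.38 | 4.47 | 6.07 to 6.12 |

**Gaussian jitter with $m=\sqrt n$.** This is the group size suggested in [1]. Let $X=(\mu_0+\sigma Z)_+$, with $Z$ standard normal and $\mu_0\ge0$. Truncation changes $\mathbb Ee^{\theta X}$ and its derivatives by $O(1)$. Hence $\theta\sim\sqrt{2\log m}/\sigma$, the tilted moments are asymptotically Gaussian, and $\gamma=\mu_0+\sigma\sqrt{2\log m}+O(1/m)$. Theorem 2 gives

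$$v_{\rm SE}=\mu_0+\sigma\sqrt{\log n}\,\Big(1-\frac{2\pi^2+o(1)}{\log^2n}\Big).$$

Ring-SGD idles for $(1+o(1))\sigma\sqrt{2\log n}$. So SESGD divides the handshakes by about $\sqrt n$ but the waiting by only $\sqrt2$, and no schedule with its contraction factor does better.

**Heavy tails.** By Lemma 3 below, a delay reaches almost every worker within $(1+o(1))(\log n)/h$ iterations. Thus $v\ge(1-o(1))\,h\,\mathbb E\max_iX_{i,1}/\log n$. For Pareto tails this grows polynomially in $n$, even for groups of two. Theorem 1 shows that SESGD is still optimal there.

## 5 Conclusion

Fast mixing forces an amount of waiting that can be determined exactly, and SESGD asymptotically pays no more than that amount. It is not the only first-order optimum: for $n$ a power of two, the proof of Theorem 1 also applies to the one-peer exponential graph [14].

Theorem 1 keeps $m$ fixed, and growing groups are covered only under the assumptions of Theorem 2. We do not treat stale updates, correlated computation times, or schedules that react to observed delays.

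## Broader Impact

This work is theoretical. It suggests that, in large clusters with independent jitter, redesigning an oblivious topology will gain little over shuffling at the same consensus rate.

## Appendix A: Tools

A *run of length $T$ from $(i,s)$* is a path on $[s,s+T]$ that starts at $(i,s)$. Its *gain* is its weight without the first site.

**Lemma 2.**

*(a) If the heaviest path on every block of $T$ iterations has expected weight at most $aT$, then $v\le a$.*

*(b) If the best run of length $T$ from every site has expected gain at least $aT$, then $v\ge a$.*

*(c) If there are at most $Ce^{hT}$ paths on $[1,T]$ for all $T$, then $v\le\gamma(h)$.*

*Proof.* For (a), cut a path into blocks. For (b), extend the heaviest path on $[1,s]$ by the best run from its endpoint. The extension uses only randomness independent of that path. For (c), Jensen's inequality gives $\theta\,\mathbb E\max_iF_i(T)\le\log C+(h+\Lambda(\theta))T$. ∎

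**Lemma 3.** *Let $R$ be the set of workers at which a run of length $t$ from $(i,s)$ can end. With exponent $h$ and constant $A$,*

$$\mathbb E\frac1{|R|}\le Ae^{-ht}+\frac1n,\qquad \mathbb E\Big[1-\frac{|R|}n\Big]\le nAe^{-ht}.$$

*If the schedule contracts by $1/m$, then every fixed nonempty set $S$ satisfies*

$$\mathbb E\frac1{|\Gamma_t(S)|}\le\frac1m\Big(\frac1{|S|}+\frac1k\Big).$$

*Proof.* The probability vector $p=W_{s+t-1}\cdots W_se_i$ is supported in $R$. Hence $1/|R|\le\|p\|^2=1/n+\|p-\mathbf 1/n\|^2$. Also, each worker outside $R$ contributes $n^{-2}$ to $\|p-\mathbf 1/n\|^2$. For the last claim, apply the first inequality to $p=W_t\mathbf 1_S/|S|$. ∎

**Lemma 4.** *If $\mu<a<\gamma(h)$, then $e^{hb}\,\mathbb P(X_1+\dots+X_b\ge ab)\to\infty$ as $b\to\infty$.*

*Proof.* Cramér's theorem [15, Section 2.2] needs no exponential moment. It states that $b^{-1}\log\mathbb P(X_1+\dots+X_b\ge ab)\to-I(a)$, where $I(a)=\sup_{\theta\ge0}(\theta a-\Lambda(\theta))$. Choose $a'\in(a,\gamma(h))$. Then $I(a')\le h$ by (1). Since $I(\mu)=0$ and $I$ is convex, $I(a)<h$. ∎

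We also note that $\gamma(h)>\mu$. The ratio in (1) is at least $\mu+h$ for $\theta\le1$, and at least $\Lambda(1)>\mu$ for $\theta\ge1$.

## Appendix B: Guarantee for Every Distribution

### B.1 Proof of Lemma 1

Fix $\mu<a<\gamma(h)$. By Lemma 4, choose $b$ such that $p=\mathbb P(X_1+\dots+X_b\ge ab)>e^{-hb}$.

From $(i,s)$, run the Markov chain that moves from $j$ to $j'$ after iteration $u$ with probability $(W_u)_{j'j}$. Take $t_0$ initial steps and then $r$ blocks of $b$ steps. Let $Z$ be the probability, given the schedule and all computation times, that the chain gains at least $ab$ in each of the $r$ blocks. Then $\mathbb EZ=p^r$.

Two conditionally independent copies of the chain meet at step $u$ with probability at most $Ae^{-hu}+1/n$. If they meet in none of the blocks, both succeed with probability $p^{2r}$. If their last meeting is in block $j$, both succeed with probability at most $p^{2r-j}$. Therefore

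$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{j=1}^rp^{-j}\,b\Big(Ae^{-ht_0-h(j-1)b}+\frac1n\Big)\le1+Ce^{-ht_0}+o_n(1).$$

The constant $C$ does not depend on $r$ or $t_0$, because $p>e^{-hb}$. Now $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, so Lemma 2(b) gives

$$\liminf_n v\ge\frac{1}{1+Ce^{-ht_0}}\cdot\frac{arb}{t_0+rb}.$$

Let $r\to\infty$, then $t_0\to\infty$, then $a\uparrow\gamma(h)$. ∎

### B.2 Proof of Theorem 1

On any interval of $\ell$ iterations, Local-SESGD has at most $me^{h\ell}$ paths through a given site, and at most $nme^{h\ell}$ paths in all. Lemmas 1 and 2(c) give $v_{\rm SE}\to\gamma(h)$. If $\gamma(h)<\infty$, Lemma 1 also gives the ratio bound. So assume $\gamma(h)=\infty$, in which case $v_{\rm SE}\to\infty$.

**Setup.** Write $X_{i,t}=G(\xi_{i,t})$, with $G$ nondecreasing and $\xi_{i,t}$ i.i.d. $\mathrm{Exp}(1)$. Fix an integer $J\ge2$, and put $\delta=1/J$ and $\epsilon=\delta/100$. Choose a constant $K$ such that

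$$1+e^{-\epsilon K}/\epsilon\le e^{\epsilon h},\qquad K\ge h(J+2)/\epsilon,\qquad Ae^{-\epsilon K}\le\delta/2.$$

Let $L=(1-\epsilon)\log n$, $T=\lceil\log^2n\rceil$ and $D=\lceil 3(\log n)/h\rceil$. A site is *small* if $\xi<K$, *medium* if $K\le\xi<L$, and *large* otherwise. Its *cost* $c$ is $0$, $\xi$ or $L$, respectively. By the choice of $K$, $\mathbb Ee^{(1-\epsilon)c}\le e^{\epsilon h}$.

Among the blocks of $T$ iterations of Local-SESGD, take one whose heaviest path has the largest expected weight. Call this weight $H$, and number the block's iterations $D+1,\dots,D+T$. By Lemma 2(a), $v_{\rm SE}\le\mathbb EH/T$.

**Step 1: SESGD paths obey a budget.** Let $\mathcal G$ be the event that every path inside the block, of any length $\ell$, satisfies

$$(1-\epsilon)\,\mathrm{cost}\le(1+\epsilon)h\ell+(1+3\epsilon)\log n.\tag{2}$$

Markov's inequality and a union bound give $\mathbb P(\mathcal G^c)\le mT^2n^{-3\epsilon}$.

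Conditioning on the value of any one site at most doubles this bound. The paths through that site have their exponential moment multiplied by at most $e^L\le n$, but their count has no factor $n$.

Let $w=\mathbb E[X;\ \xi\ge L]$. We have $H\le TG(L)+\sum_{\text{large sites}}X_{i,t}$ and $G(L)\le nw$. Hence

$$\mathbb E[H;\mathcal G^c]\le4mT^3n^{1-3\epsilon}w.$$

Next take $\lfloor e^L\rfloor$ sites of one iteration, and consider the event that exactly one of them is large. This shows $\mathbb EH\ge\lfloor e^L\rfloor w/e$. It follows that $\mathbb E[H;\mathcal G]=(1-o(1))\,\mathbb EH$.

On $\mathcal G$, let $t_1<\dots<t_r$ be the iterations of the large sites on the heaviest path. Put $t_0=0$ and $t_{r+1}=T+2D$. Let $C_j$ be the total cost of the path's medium sites between $t_j$ and $t_{j+1}$, and let $\ell_j=t_{j+1}-t_j+1$. Then

$$C_j+\log n\le(1+9\epsilon)\,h\,\ell_j\qquad(0\le j\le r).\tag{3}$$

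For an interior piece, apply (2) to the piece including its two large endpoints. This gives $(1-\epsilon)C_j+(1-7\epsilon)\log n\le(1+\epsilon)h\ell_j$, which implies (3). For an end piece, apply (2) to its part inside the block and use $hD\ge3\log n$.

**Step 2: coupling.** Fix a starting site of the competitor and call its iteration $0$. Let $\phi(t)=t+\lfloor t/J\rfloor$.

For each $t$ in the block, give the competitor's iteration $\phi(t)$ the values $\xi_{\cdot,t}$, with the workers relabelled by a fresh uniform permutation. Give every other iteration fresh independent values, and call such iterations *fresh*. The competitor's computation times then have the correct law. Any $J+1$ consecutive iterations contain a fresh one.

**Step 3: replay.** Condition on the groups and computation times of SESGD, and suppose $\mathcal G$ holds. We build a run that handles piece $j$ between iterations $\phi(t_j)$ and $\phi(t_{j+1})$.

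For each medium site of the piece, with cost $q$, advance to the first fresh iteration at least $(1+\epsilon)q/h$ steps later. This takes at most $(1+2\epsilon)q/h$ steps, by the choice of $K$. Move to a reachable worker with $\xi\ge q$ in that iteration if one exists, and otherwise stay at the same worker. A success gains at least $G(q)$, the weight of the original site. By Lemma 3, the failure probability is at most

$$\mathbb E(1-e^{-q})^{|R|}\le e^q\,\mathbb E\frac1{|R|}\le Ae^{-\epsilon K}+n^{-\epsilon}\le\delta.$$

By (3), $\ell_j\to\infty$ with $n$, and

$$\frac{(1+2\epsilon)(C_j+\log n)}{h}\le(1+12\epsilon)\ell_j\le(1+\delta)\ell_j-3\le\phi(t_{j+1})-\phi(t_j).$$

So at least $(1+2\epsilon)(\log n)/h$ steps remain after the medium sites. If $j<r$, use them to move to the copy of the large site at iteration $\phi(t_{j+1})$, and stay in place if it cannot be reached. Its location is uniform and independent of the reachable set. By Lemma 3, it is missed with probability at most $An^{-2\epsilon}\le\delta$.

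Each medium or large weight on the heaviest path is therefore recovered with probability at least $1-\delta$. The small sites weigh at most $TG(K)$ in total. The run has length $\phi(T+2D)=(1+\delta+o(1))T$. By Lemma 2(b),

$$v\ge\frac{(1-\delta)\big(\mathbb E[H;\mathcal G]-TG(K)\big)}{(1+\delta+o(1))T}\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)v_{\rm SE}-G(K).$$

Since $v_{\rm SE}\to\infty$ and $\delta$ is arbitrarily small, the theorem follows. ∎

## Appendix C: Finite-Size Guarantee

Both halves of the proof use a frequency $\omega=\Theta(1/\log k)$ and the parameter $\epsilon=\omega\varsigma$. By assumption, $\epsilon\to0$ and $\epsilon\ge k^{-o(1)}$.

For any $\beta=O(\epsilon^2)$, Taylor's theorem and the third-moment bound give

$$\tilde{\mathbb E}\cos\big(\omega(x\pm(Y+\beta))\big)=(1-\tfrac{\epsilon^2}2)\cos\omega x+o(\epsilon^2),\qquad\tilde{\mathbb P}(\omega|Y+\beta|>c)=o(\epsilon^2),\tag{4}$$

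uniformly in $x$, for each fixed $c>0$. Fix $\eta\in(0,1/8)$ and take $k$ large.

### C.1 Lower Bound for Every Schedule

**A profile.** Set

$$\omega=\frac{\pi+2\arcsin\eta}{(1-4\eta)\log k},\qquad\beta=(1+\eta)\frac{\epsilon^2}2,\qquad\delta=\frac{\eta\epsilon^2}{20}.$$

Let $g(x)=\cos\omega x+\eta$. Let $I$ be the closed interval around $0$ on which $g\ge\epsilon^3$, and let $x_+=\max I$. Define

$$\psi(x)=\sqrt k\,e^{-x}g(x)\,\mathbf 1_I(x).$$

On $I$ we have $|x|\le(\frac12-2\eta)\log k$, so $\epsilon^3k^{2\eta}\le\psi\le2k^{1-2\eta}\le\delta k$.

Within distance $1/\omega$ of $I$ we have $g\mathbf 1_I\ge g-\epsilon^3$, and everywhere $g\mathbf 1_I\ge g-2$. So (4) gives, for $x\in I$,

$$\tilde{\mathbb E}(g\mathbf 1_I)(x-Y-\beta)\ge(1-\tfrac{\epsilon^2}2)g(x)+\tfrac{\eta\epsilon^2}2-o(\epsilon^2)\ge(1-\tfrac{\epsilon^2}2)g(x).$$

Undoing the tilt,

$$m\,\mathbb E\psi(x-Y-\beta)\ge e^\beta(1-\tfrac{\epsilon^2}2)\psi(x)\ge(1+5\delta)\psi(x)\qquad(x\in I).\tag{5}$$

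**Scores.** From any site, first spread for $t_0=\lceil\log_2k\rceil$ steps, and call the resulting iteration $0$. By Lemma 3, the set $R$ of workers reached has $\mathbb E[1/|R|]\le2/k$.

Give the workers in $R$ the score $x_+$ and all others the score $-\infty$. Update the scores by the recursion for $F$, with $Y_{i,t}+\beta$ in place of $X_{i,t}$.

Let $S_t(x)$ be the set of workers with score at least $x$ at iteration $t$. Define

$$N_t(x)=|S_t(x)|,\qquad M_t(x)=|\Gamma_t(S_t(x))|,\qquad\lambda_t(x)=\mathbb E_YM_t(x-Y-\beta),$$

where $\mathbb E_Y$ averages over an independent copy of $Y$ only. Given the past and $W_t$, the new scores are independent, and $N_{t+1}(x)$ has mean $\lambda_t(x)$.

Let $\mathcal G_0$ be the sure event, and let

$$\mathcal G_{t+1}=\mathcal G_t\cap\{N_{t+1}(x)\ge(1-2\delta)\lambda_t(x)\text{ for all }x\in I\}.$$

**Harmonic means.** We claim that

$$\mathbb E\Big[\frac1{N_t(x)};\ \mathcal G_t\Big]\le\frac1{\psi(x)}\qquad(x\in I).\tag{6}$$

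This holds at $t=0$ because $\psi\le k/2$. Suppose it holds at $t$. The matrix $W_t$ is independent of $\mathcal G_t$ and of the scores at iteration $t$. So Lemma 3 and $\psi\le\delta k$ give

$$\mathbb E\Big[\frac1{M_t(x)};\ \mathcal G_t\Big]\le\frac{1+\delta}{m\psi(x)}\qquad(x\in I).$$

By Cauchy–Schwarz, with $z=x-Y-\beta$,

$$\big(\mathbb E_Y\psi(z)\big)^2\le\lambda_t(x)\ \mathbb E_Y\Big[\frac{\psi(z)^2}{M_t(z)};\ z\in I\Big].$$

Divide by $\lambda_t(x)$, take expectations on $\mathcal G_t$, and apply (5):

$$\mathbb E\Big[\frac1{\lambda_t(x)};\ \mathcal G_t\Big]\le\frac{1+\delta}{m\,\mathbb E_Y\psi(z)}\le\frac{1+\delta}{(1+5\delta)\psi(x)}.\tag{7}$$

Since $1+\delta\le(1+5\delta)(1-2\delta)$, this proves (6) at $t+1$.

**Failures are rare.** By (7) and Markov's inequality,

$$\mathbb P\big(\mathcal G_t,\ \lambda_t(x_+)<k^\eta\big)\le\epsilon^{-3}k^{-\eta}.$$

Otherwise $\lambda_t\ge k^\eta$ throughout $I$, by monotonicity. Condition on the past and $W_t$. Put $u_j=k^\eta(1+\delta)^j$, and let $I_j=\{x\in I:u_j\le\lambda_t(x)<u_{j+1}\}$.

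For each nonempty $I_j$, count the new scores in $\bigcap_{x\in I_j}[x,\infty)$. This count is a sum of independent indicators with mean at least $u_j$, and it is a lower bound for $N_{t+1}$ on $I_j$. By Chebyshev's inequality, it is at least $(1-\delta)u_j\ge(1-2\delta)u_{j+1}$, except with probability $1/(\delta^2u_j)$. Summing over $j$,

$$\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le(\epsilon^{-3}+2\delta^{-3})k^{-\eta}=k^{-\eta+o(1)}.$$

Take $T=\lfloor k^{\eta/2}\rfloor$. On $\mathcal G_T$, inequality (6) forces $N_T(x_+)\ge1$ almost surely. So some run of length $t_0+T$ gains at least $T(\gamma-\beta/\theta)$. Lemma 2(b) gives

$$v\ge\gamma-\beta/\theta-\gamma k^{-\eta/2+o(1)}=\gamma-(1+o(1))\beta/\theta,$$

where we used $\theta\gamma\le k^{o(1)}$. Letting $\eta\downarrow0$ proves the lower bound.

### C.2 Upper Bound for SESGD

Set $L=(1+\eta)\log k$ and $T=\lfloor k^{\eta/4}\rfloor$. Define $\omega\in(0,\pi/L)$ by $\cos(\omega L/2)=2\eta$, and put $\beta=(1-2\eta)\epsilon^2/2$.

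Let $S_t$ denote the partial sums of the variables $Y$ along a path. There are $km^\ell$ paths on an interval of $\ell$ iterations. So for any event $B$ about a path's variables,

$$\mathbb E\,\#\{\text{paths satisfying }B\}=k\,\tilde{\mathbb E}[e^{-S_\ell};B].\tag{8}$$

In particular, the probability that some path on some subinterval of $[1,T]$ has $Y$-sum above $L$ is at most $T^2ke^{-L}\le k^{-\eta/2}$.

Along a path, let $U_0=0$, $U_t=\max(0,U_{t-1}+Y_t)$ and $V_t=U_t-S_t$. Outside the event just bounded, every path has $\max_tU_t\le L$.

Let $f(y)=\cos(\omega(y-L/2))-\eta$. Then $f\ge\eta$ on $[0,L]$, with equality at both ends. Define

$$\bar f(y)=\begin{cases}\eta e^{\eta y},&y<0,\\ f(y),&0\le y\le L,\\ 0,&y>L.\end{cases}$$

We have $\bar f\le f$ within distance $\eta/(2\omega)$ of $[0,L]$. Indeed, at distance $z$ from the interval, $f\ge\eta-\omega z$. For $0\le z\le\eta/(2\omega)$ and small $\omega$, convexity gives $\eta-\omega z\ge\eta e^{-\eta z}$. Everywhere else, $\bar f\le f+3$. So (4) gives, for $y\in[0,L]$,

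$$\tilde{\mathbb E}\bar f(y+Y)\le(1-\tfrac{\epsilon^2}2)f(y)-\tfrac{\eta\epsilon^2}2+o(\epsilon^2)\le e^{-\epsilon^2/2}f(y).$$

Hence $e^{\epsilon^2t/2-\eta V_t}f(U_t)\,\mathbf 1\{\max_{s\le t}U_s\le L\}$ is a supermartingale under the tilted law. It follows that

$$\tilde{\mathbb E}\big[e^{-\eta V_T};\ \max_tU_t\le L\big]\le e^{-\epsilon^2T/2}.$$

A path with $\max_tU_t\le L$ and $S_T\ge-\beta T$ has $V_T\le L+\beta T$. By (8), the expected number of such paths is at most

$$k\,e^{\beta T+\eta(L+\beta T)-\epsilon^2T/2}\le k\,e^{\eta L-\eta\epsilon^2T/2}\le k^{-\eta/2}.$$

Let $Z$ be the maximum of $S_T$ over all paths. We have shown $\mathbb P(Z\ge-\beta T)\le2k^{-\eta/2}$. Identity (8) also gives $\mathbb P(Z>\log k+z)\le e^{-z}$. Therefore

$$\mathbb EZ\le-\beta T+2k^{-\eta/2}(\beta T+\log k)+1=-(1-o(1))\beta T.$$

By Lemma 2(a), $v_{\rm SE}\le\gamma-(1-o(1))\beta/\theta$. Letting $\eta\downarrow0$ completes the proof of Theorem 2. ∎

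## Appendix D: Fixed Topologies

**Lower bound.** Let $P_b$ be the Chebyshev polynomial of degree $b$, and let $B=P_b(\sqrt m)^2$. Then

$$B\ge\tfrac14(\sqrt m+\sqrt{m-1})^{2b}\ge\tfrac14(4m-3)^b.$$

Fix $\mu<a<\gamma(\log(4m-3))$. By Lemma 4, choose $b$ such that $p=\mathbb P(X_1+\dots+X_b\ge ab)$ satisfies $pB\ge16$.

Put $Q(z)=P_b(\sqrt m\,z)/P_b(\sqrt m)$. Expanding in powers of $W$ gives $Q(W)\le K\big(\frac{I+W}2\big)^b$ entrywise, for a constant $K=K(b,m)$.

Let $S$ be any set of $s$ workers, let $n\ge sB$, and put $\nu=Q(W)\mathbf 1_S/s$. The entries of $\nu$ sum to $1$. The eigenvalues of $W$ on $\mathbf 1^\perp$ are at most $m^{-1/2}$ in absolute value, so

$$\|\nu\|^2\le\frac1{sB}+\frac1n\le\kappa:=\frac2{sB}.$$

The entries above $2\kappa$ sum to at most $1/2$. Hence $\nu'_j=\nu_j\mathbf 1\{0<\nu_j\le2\kappa\}$ has total mass at least $1/2$.

Let $\pi_0$ be the law of $b$ steps of the chain $(I+W)/2$, started uniformly on $S$. Reweight $\pi_0$ according to the endpoint, to obtain a measure $\pi\le K\pi_0$ on runs with endpoint marginal $\nu'$. By double stochasticity, $\pi_0$ visits each site with probability at most $1/s$. So two independent $\pi_0$-runs meet during steps $1,\dots,b$ with probability at most $b/s$.

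Let $Z$ be the $\pi$-mass of the runs that gain at least $ab$. Then $\mathbb EZ\ge p/2$ and $\operatorname{Var}Z\le K^2b/s$. With probability $1-O(1/s)$ we therefore have $Z\ge p/4$. In that case these runs have at least $p/(8\kappa)=spB/16\ge s$ distinct endpoints.

By Lemma 3, any site reaches $s$ workers within $t_0=\lceil\log_ms\rceil+1$ steps. From there, apply the step above $r=\lfloor\sqrt s\rfloor$ times, each time starting from $s$ of the new endpoints. Lemma 2(b) gives

$$\liminf_nv\ge\big(1-O(r/s)\big)\frac{arb}{t_0+rb}.$$

Let $s\to\infty$, and then let $a\uparrow\gamma(\log(4m-3))$.

**Upper bound.** Friedman's theorem [16] states that, for fixed $d\ge3$ and $\epsilon>0$, a uniformly random $d$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt{d-1}+\epsilon$ in absolute value, with probability tending to one.

Take $d=4m-1$, and let $W$ be the adjacency matrix of such a graph divided by $d$. Since $4(d-1)/d^2<1/m$, this $W$ contracts by $1/m$ when $\epsilon$ is small. Every set $\Gamma_t(j)$ has $4m$ elements, so Lemma 2(c) gives $v\le\gamma(\log4m)$. This proves Theorem 3. ∎
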